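# A Short Proof that Mixed Packing and Covering LPs Can Be Approximated in Parallel $\tilde O(\epsilon^{-3})$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahoney, Rao, Wang and Zhang showed that a mixed packing and covering linear program with $N$ non-zero coefficients can be solved to relative error $\epsilon$, deterministically, in $\tilde O(\epsilon^{-3})$ parallel time and $\tilde O(N\epsilon^{-3})$ work. We give a short proof of this theorem using a different algorithm. Like the original, it works in real arithmetic with exponentials and logarithms at unit cost.

The algorithm consists of two multiplicative updates, one for the variables and one for the weights of the covering constraints. Its analysis is three short lemmas, which use only the inequalities of Jensen and Hölder, the AM–GM inequality, and telescoping products. The algorithm solves the optimization problem without binary search. The same analysis gives $\tilde O(\epsilon^{-2})$ time for pure packing and pure covering LPs.

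**Keywords and phrases** Mixed packing and covering, Width-independent algorithm, Parallel algorithm, Multiplicative update

## 1 Introduction

A mixed packing and covering linear program (LP) places both upper and lower bounds on non-negative combinations of non-negative variables. Examples include load balancing, non-negative linear systems and many flow problems. After each constraint is divided by its right-hand side, the problem reads

$$\lambda^*=\min\{\lambda : Px\le\lambda\mathbf 1,\ Cx\ge\mathbf 1,\ x\ge0\},\tag{1}$$

where $P\in\mathbb R_{\ge0}^{n_P\times m}$ and $C\in\mathbb R_{\ge0}^{n_C\times m}$. A *$(1+\epsilon)$-approximation* is a vector $x\ge0$ with $Cx\ge\mathbf 1$ and $Px\le(1+\epsilon)\lambda^*\mathbf 1$.

We write $n=n_P+n_C$, and $N$ for the number of non-zero entries of $P$ and $C$. Throughout, $0<\epsilon\le1$ and $n_P,n_C\ge1$. Every constraint and every variable is assumed to have a non-zero coefficient. (An empty covering constraint makes (1) infeasible. Empty packing constraints and unused variables can be ignored.)

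We are interested in *width-independent* parallel algorithms, whose cost does not depend on the magnitudes of the coefficients. Time means parallel depth, and work means the total number of operations. Arithmetic operations, $\exp$ and $\ln$ have unit cost. The notation $\tilde O$ hides powers of $\log(N/\epsilon)$.

### 1.1 Previous work

For pure packing and pure covering LPs, Luby and Nisan [10] obtained $\tilde O(\epsilon^{-4})$ time, and Allen-Zhu and Orecchia [1] obtained $\tilde O(\epsilon^{-3})$. The bound was later lowered to $\tilde O(\epsilon^{-2})$ [8, 11], and recently to $\tilde O(\epsilon^{-1})$ (see Diakonikolas and Kornowski [7]).

For the mixed problem, Young [14] gave an $\tilde O(\epsilon^{-4})$-time algorithm. Mahoney, Rao, Wang and Zhang [11, Theorem 10] improved this to $\tilde O(\epsilon^{-3})$, which is the theorem we reprove. Their algorithm raises the variables gradually from a small starting point and discards covering constraints once they are satisfied. Its correctness rests on a second-order estimate for a soft-max minus soft-min potential. To bound its running time, they cut the execution into phases, separate each phase into good and bad iterations, and treat the two kinds by different arguments. Recent distributed solvers adapt these two algorithms: de Vos et al. [6] build on [11], and Bernstein, Gupta and Wang [2] build on [14].

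Our ingredients come mostly from other lines of work.

* With the single packing row $P=\mathbf 1^T$, our update of the variables is the iteration of Shepp and Vardi [13] and Cover [4].
* Cohen, Cousins, Lee and Yang [3] bound the gradient at an averaged iterate by combining log-convexity with a telescoping product. They do so for the John ellipsoid, and Zhao [15] develops the method for a class of problems that includes Cover's. Lemma 2 adapts their argument.
* The use of Jensen's inequality in Lemma 1 is De Pierro's convexity trick [5]. Smoothing packing constraints by an $\ell_p$ norm is standard (see, e.g., [9]).
* Our update of the weights is the multiplier update of Polyak's modified barrier method [12], and Lemma 3 is the usual total-weight argument for multiplicative weights. A weighted sum of logarithms of the covering constraints also underlies the algorithm of [7].

What we add is a form of the first update that maintains a whole family of packing constraints, and the observation that its guarantee is exactly what the second update needs.

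### 1.2 Our results

We give a deterministic algorithm that finds a $(1+\epsilon)$-approximation to (1) in

$$O\!\left(\Big(1+\frac{\log n_P}{\epsilon}\Big)\Big(1+\frac{\log n_C}{\epsilon}\Big)\Big(1+\frac{\log m}{\epsilon}\Big)\right)\tag{2}$$

iterations, each taking $O(\log N)$ time and $O(N)$ work. It also solves the feasibility problem of [11]. This yields the guarantee of their main theorem with no loss in the logarithmic factors, since their analysis gives $O(\epsilon^{-3}\log^2n\,\log(m/\epsilon))$ iterations. For pure packing or pure covering, one factor of (2) disappears.

## 2 Technical overview

We replace the constraints $Px\le\mathbf 1$ by $\|Px\|_p\le1$, where $p\approx\epsilon^{-1}\ln n_P$, and try to make $\min Cx$ large. Let $w$ be a probability vector on the covering constraints, and consider the concave function

$$\sum_k w_k\ln (Cx)_k-\frac1p\|Px\|_p^p .$$

Its gradient is $b-a$, where $b$ comes from the covering term and $a$ from the packing term. We seek $b\le a$ by repeating the update $x_i\leftarrow x_i(b_i/a_i)^{1/p}$. The proof has three steps.

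1. The exponent $1/p$ makes every iterate satisfy $\|Px\|_p\le1$, however large the step is.
2. Hence no variable ends more than a factor $m$ above its starting value. So the ratio $b_i/a_i$ is at most about $1$ in geometric mean over the iterations. This shows that the average iterate $u$ satisfies $\sum_k w_k/(Cu)_k\le(1+O(\epsilon))\lambda^*$.
3. That sum is the factor by which the total weight changes when each weight is divided by $(Cu)_k$. We make this change and repeat. No single weight exceeds the total, so every constraint is well covered in geometric mean over the rounds, and therefore in arithmetic mean.

### 2.1 Remarks

The analysis needs no Taylor expansion, no threshold on the gradients, and no classification of iterations. Covering constraints are not discarded as they become satisfied. The three factors in (2) pay for the three losses $n_P^{1/p}$, $n_C^{1/S}$ and $m^{p/T}$, where $S$ is the number of rounds and $T$ is the number of iterations per round.

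We prove the guarantee of [11, Theorem 10] for our own algorithm, and do not reanalyse theirs. The authors of [11] also sketch a lazy variant with $\tilde O(N\epsilon^{-2})$ work. That variant is not part of their theorem, and we do not claim its bound.

## 3 Parallel Algorithm for Mixed Packing and Covering LPs

### 3.1 Preliminaries

The *$(1+\epsilon)$-feasibility problem* of [11] asks either for a vector $x\ge0$ with

$$0<\max Px\le(1+\epsilon)\min Cx,\tag{3}$$

or for a correct report that the following system has no solution:

$$Cx\ge\mathbf 1,\qquad Px\le(1-10\epsilon)\mathbf 1,\qquad x\ge0.\tag{4}$$

We may assume that neither $P$ nor $C$ has a zero row or column. Indeed, a variable whose column in $P$ is zero costs nothing. We set it large enough to satisfy all covering rows that contain it, and remove it together with those rows. If no covering row remains, then $\lambda^*=0$ and we are done. Otherwise we remove the zero columns of $C$, setting those variables to $0$, and then the zero rows of $P$. This preserves $\lambda^*$, and takes $O(\log N)$ time and $O(N)$ work.

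We use two forms of Hölder's inequality. For non-negative numbers and $p\ge1$,

$$\sum_k\prod_{t=0}^{T-1}f_{kt}^{1/T}\le\prod_{t=0}^{T-1}\Big(\sum_kf_{kt}\Big)^{1/T},\qquad\qquad\sum_jf_j^{\,p-1}g_j\le\|f\|_p^{p-1}\|g\|_p.\tag{5}$$

### 3.2 Algorithm

Set

$$\delta=\tfrac13\ln(1+\epsilon),\qquad p=1+\Big\lfloor\frac{\ln n_P}{\delta}\Big\rfloor,\qquad S=1+\Big\lfloor\frac{\ln n_C}{\delta}\Big\rfloor,\qquad T=1+\Big\lfloor\frac{p\ln m}{\delta}\Big\rfloor .$$

Then each of $n_P^{1/p}$, $n_C^{1/S}$ and $m^{p/T}$ is at most $e^\delta$. Below, $P_{:,i}$ is the $i$-th column of $P$.

---

**Algorithm 1** Approximating the mixed packing and covering LP (1)

1. Let $z^{(0)}=\mathbf 1\in\mathbb R^{n_C}$.
2. For each round $s=0,\dots,S-1$:
   * Let $w=z^{(s)}/\mathbf 1^Tz^{(s)}$, and $x^{(0)}_i=1/(m\|P_{:,i}\|_p)$ for all $i$.
   * For $t=0,\dots,T-1$, compute for all $i$
   $$a_i^{(t)}=\sum_jP_{ji}\,(Px^{(t)})_j^{\,p-1},\qquad b_i^{(t)}=\sum_k\frac{w_kC_{ki}}{(Cx^{(t)})_k},\qquad x_i^{(t+1)}=x_i^{(t)}\bigg(\frac{b_i^{(t)}}{a_i^{(t)}}\bigg)^{1/p}.$$
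   * Let $u^{(s)}=\frac1T\sum_{t=0}^{T-1}x^{(t)}$, and $z^{(s+1)}_k=z^{(s)}_k/(Cu^{(s)})_k$ for all $k$.
3. Let $\bar u=\frac1S\sum_{s=0}^{S-1}u^{(s)}$, and return $\bar u/\min C\bar u$.

---

Since there are no zero rows or columns, all the vectors computed are strictly positive, and every division is defined.

### 3.3 Analysis of the Packing Constraints

**Lemma 1.** *In every round, $\|Px^{(t)}\|_p\le1$ for $t=0,\dots,T$.*

**Proof.** For $t=0$, the triangle inequality gives $\|Px^{(0)}\|_p\le\sum_ix_i^{(0)}\|P_{:,i}\|_p=1$.

Now consider a step from $x$ to $x'$, with vectors $a$ and $b$. For each row $j$, the numbers $P_{ji}x_i/(Px)_j$ sum to $1$ over $i$. Jensen's inequality for $r\mapsto r^p$ gives

$$(Px')_j^p=(Px)_j^p\bigg(\sum_i\frac{P_{ji}x_i}{(Px)_j}\Big(\frac{b_i}{a_i}\Big)^{1/p}\bigg)^p\le(Px)_j^{p-1}\sum_iP_{ji}x_i\frac{b_i}{a_i}.$$

Summing over $j$ cancels the denominator $a_i$, so

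$$\|Px'\|_p^p\le\sum_ix_ib_i=\sum_kw_k\frac{(Cx)_k}{(Cx)_k}=1.\qquad\blacktriangleleft$$

### 3.4 Analysis of Convergence

We first bound the effect of one round on the total weight.

**Lemma 2.** *In every round $s$, the vector $u=u^{(s)}$ satisfies $\displaystyle\sum_k\frac{w_k}{(Cu)_k}\le e^{2\delta}\lambda^*$.*

**Proof.** Sums and products over $t$ run from $0$ to $T-1$. Fix a variable $i$. Non-negativity and Lemma 1 give $x_i^{(T)}\|P_{:,i}\|_p\le\|Px^{(T)}\|_p\le1$, that is, $x_i^{(T)}\le m\,x_i^{(0)}$. The updates telescope, so

$$\prod_t\frac{b_i^{(t)}}{a_i^{(t)}}=\bigg(\frac{x_i^{(T)}}{x_i^{(0)}}\bigg)^p\le m^p\le e^{\delta T}.\tag{6}$$

Therefore

$$\sum_k\frac{w_kC_{ki}}{(Cu)_k}\ \le\ \sum_k\prod_t\bigg(\frac{w_kC_{ki}}{(Cx^{(t)})_k}\bigg)^{1/T}\le\ \prod_t\big(b_i^{(t)}\big)^{1/T}\le\ e^\delta\prod_t\big(a_i^{(t)}\big)^{1/T}\le\ \frac{e^\delta}{T}\sum_ta_i^{(t)}.\tag{7}$$

The four steps use, in order, AM–GM for $(Cu)_k$, the first inequality of (5), the bound (6), and AM–GM again.

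Let $x^*$ be an optimal solution of (1). Multiply (7) by $x_i^*$ and sum over $i$. Since $Cx^*\ge\mathbf 1$,

$$\sum_k\frac{w_k}{(Cu)_k}\le\sum_k\frac{w_k(Cx^*)_k}{(Cu)_k}\le\frac{e^\delta}{T}\sum_t\sum_j(Px^{(t)})_j^{\,p-1}(Px^*)_j .$$

By the second inequality of (5) and Lemma 1, each sum over $j$ is at most $\|Px^*\|_p\le n_P^{1/p}\lambda^*\le e^\delta\lambda^*$. ◀

Next we combine the rounds.

**Lemma 3.** *The vector $\bar u$ satisfies $\max P\bar u\le1$ and $\min C\bar u\ge\dfrac1{(1+\epsilon)\lambda^*}$.*

**Proof.** The first bound holds for every iterate by Lemma 1, and $\bar u$ is an average of iterates.

For the second, Lemma 2 says that $\mathbf 1^Tz^{(s+1)}\le e^{2\delta}\lambda^*\,\mathbf 1^Tz^{(s)}$. Hence, for every $k$,

$$\prod_{s=0}^{S-1}\frac1{(Cu^{(s)})_k}=z_k^{(S)}\le\mathbf 1^Tz^{(S)}\le n_C\,(e^{2\delta}\lambda^*)^S .$$

By AM–GM, $1/(C\bar u)_k\le n_C^{1/S}e^{2\delta}\lambda^*\le e^{3\delta}\lambda^*=(1+\epsilon)\lambda^*$. ◀

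**Theorem 4.** *Under the conventions of Section 1, there is a deterministic algorithm that computes a $(1+\epsilon)$-approximation to (1) and solves the $(1+\epsilon)$-feasibility problem. Its number of iterations is bounded by (2), and each iteration takes $O(\log N)$ time and $O(N)$ work. In particular, it runs in $\tilde O(\epsilon^{-3})$ parallel time with $\tilde O(N\epsilon^{-3})$ total work.*

**Proof.** Remove zero rows and columns as in Section 3.1, run Algorithm 1, and restore the removed variables. By Lemma 3, the resulting vector $x$ has $\min Cx\ge1$ and $\max Px\le(1+\epsilon)\lambda^*$.

For the feasibility problem, examine $\max Px$. If it exceeds $1+\epsilon$, then $\lambda^*>1$, and we correctly report that (4) is infeasible. If it lies in $(0,1+\epsilon]$, then $x$ satisfies (3). If it is $0$, which happens only when $\lambda^*=0$, then $x+\mathbf 1/\max(P\mathbf 1)$ satisfies (3).

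The number of iterations is

$$ST\le\Big(1+\frac{\ln n_C}\delta\Big)\Big(1+\frac{\ln n_P}\delta\Big)\Big(1+\frac{\ln m}\delta\Big),$$

which gives (2) because $\delta\ge\epsilon/6$. An iteration consists of one multiplication by each of $P$, $P^T$, $C$ and $C^T$, together with entrywise operations. It therefore takes $O(\log N)$ time and $O(N)$ work. If the averages are kept as running sums, the remaining steps of a round cost no more than one iteration, up to a constant factor. ◀

## 4 Pure Packing and Pure Covering LPs

The pure cases need no further analysis. Let $c\ge0$ be a non-zero objective vector.

**Corollary 5.** *Under the same conventions, a covering LP $\min\{c^Tx:Cx\ge\mathbf 1,\ x\ge0\}$ or a bounded packing LP $\max\{c^Tx:Px\le\mathbf 1,\ x\ge0\}$ can be approximated within a factor $1+\epsilon$ in $\tilde O(\epsilon^{-2})$ parallel time and $\tilde O(N\epsilon^{-2})$ work.*

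**Proof.** The covering LP is (1) with $P=c^T$, so $n_P=1$.

For the packing LP, take $C=c^T$, so that $n_C=1$. Its optimum is $1/\lambda^*$. If $x$ is a $(1+\epsilon)$-approximation to (1), then $x/\max Px$ is feasible for the packing LP and has value at least $1/((1+\epsilon)\lambda^*)$.

In both cases one factor of (2) equals $1$. ◀

This matches the bound of [11] for these cases. The more elaborate algorithm of [7] is faster for them.
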